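\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\htheta}{\widehat{\btheta}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

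\title{\bf Decentralized Sparse Linear Regression:\\ A Short Proof via One-Step Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the constrained LASSO with the observations split among the $m$ agents of a network. Maros, Scutari, Sun and Cheng proved that, under restricted strong convexity and smoothness, projected gradient tracking reaches the centralized statistical precision at the linear rate of centralized projected gradient descent. Their proof bounds the tracking error by the whole past trajectory and solves the resulting inequalities with a $z$-transform. We give a short, elementary proof. The iterates are measured in the norm $\max\{\|\cdot\|_2,\|\cdot\|_1/\sqrt{k}\}$ and the gradients in its dual. The larger of the two errors, suitably scaled, then contracts at every iteration until it reaches the statistical tolerance. The argument also gives more: the bound holds at each agent, and for Gaussian designs the requirement on the connectivity parameter $\rho$ relaxes from $\rho\lesssim m^{-8}\kappa^{-4}$ to $\rho\lesssim m^{-3/2}\kappa^{-1}$, where $\kappa$ is the restricted condition number.
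\end{abstract}

\section{Introduction}

When a high-dimensional dataset is spread over many machines, no single machine may have enough samples to estimate the unknown parameter. In a \emph{mesh network} there is also no server to pool the information, and each machine (agent) talks only to its neighbors. Maros, Scutari, Sun and Cheng~\cite{MSSC} showed that, for sparse linear regression, gradient tracking overcomes both obstacles. With enough mixing per iteration, it matches the centralized method in accuracy and in the order of the number of gradient evaluations. This paper gives a simpler proof of their theorem.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_p$ for the $\ell_p$ norm and the matrix norm it induces. Thus the $\infty$-norm of a matrix is its largest absolute row sum. We set $\bJ=\one\one^\top/m$. A bar over a vector denotes the average over the agents: $\bar\bv=\frac1m\sum_i\bv_i$.

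\subsection{Sparse linear regression over mesh networks}
Agent $i\in\{1,\dots,m\}$ holds $\bX_i\in\real^{n\times d}$ and $\by_i=\bX_i\btheta^*+\bn_i$, where $\bn_i$ is noise, $d\ge2$, and $\btheta^*$ has at most $s\geq1$ nonzero entries. There are $N=mn$ samples in total. The agents seek a solution $\htheta$ of
\begin{equation}\label{eq:lasso}
\min_{\|\btheta\|_1\le r}\ \cL(\btheta)\triangleq\frac1m\sum_{i=1}^m\cL_i(\btheta),
\qquad \cL_i(\btheta)\triangleq\frac1{2n}\|\by_i-\bX_i\btheta\|^2 .
\end{equation}
Let $\Pi$ be the Euclidean projection onto the feasible set, and let $\bW=(w_{ij})$ be a mixing matrix. For $t=1,2,\dots$, the distributed gradient tracking algorithm (DGT) computes
\begin{equation}\label{eq:DGT}
\begin{gathered}
\btheta_i^t=\sum_jw_{ij}\btheta_j^{t-\frac12},\qquad
\bg_i^t=\sum_jw_{ij}\big(\bg_j^{t-1}+\nabla\cL_j(\btheta_j^t)-\nabla\cL_j(\btheta_j^{t-1})\big),\\
\btheta_i^{t+\frac12}=\Pi\big(\btheta_i^t-\gamma^{-1}\bg_i^t\big).
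\end{gathered}
\end{equation}
We allow any $\btheta_i^0$ and any feasible $\btheta_i^{1/2}$, and set $\bg_i^0=\nabla\cL_i(\btheta_i^0)$. The proof in~\cite{MSSC} uses the \emph{zero initialization} $\btheta_i^0=\btheta_i^{1/2}=\mathbf0$.

\subsection{Major contributions}
\begin{description}
\item[(i) A short proof:] We prove the main result of~\cite{MSSC} in both its deterministic and its random-design form (Theorems~6 and~9 there). The deterministic proof uses no outside result. The random-design proof uses the same restricted eigenvalue bound for the pooled design as~\cite{MSSC}, but needs no such bound for the local designs.

\item[(ii) Stronger guarantees:] We bound the error of the worst agent instead of the network average. The step size does not depend on the network, and the connectivity condition is weaker.

\item[(iii) Technique:] In the Euclidean norm, the Lipschitz constants of the local gradients grow with $d$. For this reason, \cite{MSSC} unrolls the tracking recursion to time zero and tests each term against a nearly sparse direction. We take the nearly sparse directions as the unit ball of a norm. From this norm to its dual, the local gradients have a dimension-free Lipschitz constant and the gradient step is a contraction (Lemma~\ref{lem:hess}). From the dual norm back, the projection does not increase the error, except below a tolerance (Lemma~\ref{lem:proj}). The triangle inequality then gives a one-step contraction (Proposition~\ref{prop:step}). This replaces the descent estimate, the three sums over past iterates, the $z$-transform and the analysis of the resulting rate conditions in~\cite{MSSC}.
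\end{description}

\subsection{Related works}
\noindent\textbf{Distributed methods over mesh networks.}
Gradient tracking was developed in~\cite{NEXT,NOS,QuLi,Xu}. For smooth, strongly convex losses it is usually analyzed by coupled one-step inequalities for the optimization, consensus and tracking errors~\cite{NOS,QuLi,SSD}. Our proof follows that pattern in different norms. Subtracting the local gradient from the tracking variable, as we do in~\eqref{eq:vars}, is also a known device; see, e.g.,~\cite{Bin}.

In high dimension, the closest work is~\cite{MSSC}, and we know of no other proof of its theorem. The insight that tracking errors matter only along nearly sparse directions is due to that paper. Other algorithms are analyzed in~\cite{JiCTA,JiATC,Acc,DGD2}. Recently, Yang, Shi and Zhu~\cite{YSZ} combined gradient tracking with hard thresholding for quantile regression. Their recursion also contains a sum over all past iterates.

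\smallskip
\noindent\textbf{First order algorithms in high dimension.}
The centralized theorem is due to Agarwal, Negahban and Wainwright~\cite{ANW}, and~\eqref{eq:cone} below is a form of their cone inequality. Controlling projected gradient descent through the bilinear form of the gradient step on a restricted set is the method of~\cite{BBR,ORS}. The unit ball of our norm is the set of approximately sparse vectors of Plan and Vershynin~\cite{PV}. Lemma~\ref{lem:proj} is a variant of a projection bound of Plan, Vershynin and Yudovina~\cite[Cor.~8.3]{PVY}, and Chen and Yuan~\cite{CY} iterate bounds of that type in quantized compressed sensing. What we add is the use of this pair of norms for the consensus and tracking recursions.

\subsection{Paper organization}
Sec.~\ref{sec:results} states the results and compares them with~\cite{MSSC}. Sec.~\ref{sec:proofs} contains the proofs, and Sec.~\ref{sec:concl} concludes.

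\section{Convergence Analysis}\label{sec:results}

\subsection{Problem setup and main assumptions}
Let $\bH_i=\bX_i^\top\bX_i/n$ and $\bH=\frac1m\sum_i\bH_i$ be the Hessians of $\cL_i$ and $\cL$. We use the restricted strong convexity (RSC) and smoothness (RSM) conditions of~\cite{MSSC}, and write $\mu,L,\ell$ for the parameters called $\mu_\Sigma,L_\Sigma,\ell_\Sigma$ there.

\begin{assumption}[Global RSC/RSM]\label{as:global}
For all $\bu\in\real^d$,
\[
\mu\|\bu\|^2-\tau_\mu\|\bu\|_1^2\ \le\ \bu^\top\bH\bu\ \le\ L\|\bu\|^2+\tau_g\|\bu\|_1^2 .
\]
\end{assumption}

\begin{assumption}[Local RSM]\label{as:local}
For all $i$ and $\bu\in\real^d$, $\ \bu^\top\bH_i\bu\le\ell\|\bu\|^2+\tau_\ell\|\bu\|_1^2$.
\end{assumption}

All six parameters are positive and, as throughout the analysis in~\cite{MSSC}, $\mu\le L\le\ell$. We set $\kappa=L/\mu$ and $\tau=\tau_\mu+\tau_g$.

\begin{assumption}[Mixing matrix]\label{as:W}
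$\bW\one=\one$ and $\one^\top\bW=\one^\top$. With $\rho\triangleq\|\bW-\bJ\|_2$, the constant $c_m\ge1$ satisfies $\|\bW-\bJ\|_\infty\le q\triangleq c_m\rho$.
\end{assumption}

One can always take $c_m=\sqrt m$. In~\cite{MSSC}, $\bW=P(\overline\bW)$, where $\overline\bW$ is doubly stochastic and supported on a connected graph, and $P$ is a polynomial with $P(1)=1$. The network assumptions there imply Assumption~\ref{as:W} with the same $c_m$. We do not need $\bW$ to be symmetric or nonnegative.

\subsection{Convergence under RSC/RSM}
Following~\cite{MSSC}, let
\[
\nu\triangleq2\|\htheta-\btheta^*\|_1+2\sqrt s\,\|\htheta-\btheta^*\|,\qquad
c_g\triangleq\max_i\|\nabla\cL_i(\btheta^*)\|_\infty+\|\nabla\cL(\btheta^*)\|_\infty .
\]
Define also
\[
\lambda_0\triangleq1-\frac1{2\kappa},\qquad
D\triangleq\max\Big\{\max_i\|\btheta_i^{1/2}-\htheta\|,\ \|\btheta^*-\htheta\|\Big\},\qquad
\beta\triangleq\frac{10\,q\,c_g}{\mu}.
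\]

\begin{theorem}\label{thm:det}
Let Assumptions~\ref{as:global}--\ref{as:W} hold, and suppose that
\begin{equation}\label{eq:cond}
64s\tau\le\mu,\qquad 160\,q\,(\ell+16s\tau_\ell)\le\mu,\qquad L\le\gamma\le\tfrac98L .
\end{equation}
Let $\htheta$ be any solution of~\eqref{eq:lasso} with $\|\htheta\|_1=r$, and put $B_0=4(D^2+16s\beta^2+2\beta\nu)$. Then the DGT iterates satisfy, for all $t\ge1$,
\begin{equation}\label{eq:main}
\max_i\|\btheta_i^t-\htheta\|^2\ \le\ B_0\,\lambda_0^t+\frac{32(\tau+40q\tau_\ell)}{\mu}\,\nu^2 .
\end{equation}
\end{theorem}

The deterministic theorem of~\cite{MSSC} follows by comparing constants.

\begin{corollary}[{\cite[Theorem 6]{MSSC}}]\label{cor:source}
Fix any constants $C_1,C_2\ge16$. Let Assumptions~\ref{as:global}--\ref{as:W} hold, and suppose that
\begin{equation}\label{eq:source}
\gamma=L+\frac{4\ell^2c_m^2\sqrt\rho}{\mu(1-\rho)^4},\qquad
\mu>36C_1s\tau,\qquad
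\rho\le\Big\{2C_2^2c_m^2\,\frac{\ell\,(75\ell+6s\tau_\ell)}{\mu^2}\Big\}^{-2}.
\end{equation}
Define
\[
\lambda=\frac{1-(2\kappa)^{-1}+C_1s\tau/L}{1-2C_1s\tau_g/L},\qquad
\Delta_{\rm stat}=\Big(\frac{\rho}{2L}\,\frac{\ell}{\mu}\,\frac{5C_2^2c_m^2}{(1-\rho)^2}\,\tau_\ell+\frac{C_1\tau}{L}\Big)\nu^2 .
\]
Then $\lambda\in(0,1)$ and, for every solution $\htheta$ with $\|\htheta\|_1=r$ and all $t\geq1$,
\[
\frac1m\sum_{i=1}^m\|\btheta_i^t-\htheta\|^2\le B_0\,\lambda^t+\frac{\Delta_{\rm stat}}{1-\lambda}.
\]
Under the zero initialization, $B_0$ is at most the prefactor of~\cite{MSSC}, namely
\[
B=C_4\Big(2\|\htheta\|^2+\|\btheta^*\|^2+\frac{c_m\sqrt\rho}{L}\Big(\frac{c_msc_g^2}{\mu}+c_g\nu\Big)\Big),\quad\text{with } C_4=8 .
\]
\end{corollary}

\noindent$\bullet$ \textbf{Iteration complexity.}
The first term of~\eqref{eq:main} drops below $\varepsilon$ after $2\kappa\log(B_0/\varepsilon)$ iterations. If $r\le\|\btheta^*\|_1$, then $\nu\le6\sqrt s\|\htheta-\btheta^*\|$ by~\eqref{eq:nu} below. The second term is then $o(\|\htheta-\btheta^*\|^2)$ whenever $s(\tau+q\tau_\ell)=o(\mu)$, as in~\cite[Corollary 7]{MSSC}.

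\subsection{Guarantees under random designs}

\begin{assumption}\label{as:rand}
The $N$ rows of $\bX_1,\dots,\bX_m$ are i.i.d.\ $\mathcal N(\mathbf0,\Sigma)$ with $\Sigma\succ0$. The noise entries are i.i.d., centered, $\sigma^2$-sub-Gaussian, and independent of the designs. Set $\mu=\frac12\sigma_{\min}(\Sigma)$, $L=2\sigma_{\max}(\Sigma)$ and $\zeta=\max_j\Sigma_{jj}$.
\end{assumption}

\begin{theorem}\label{thm:rand}
There are universal constants $c,C>0$ with the following property. Let Assumptions~\ref{as:W} and~\ref{as:rand} hold, and suppose that
\begin{equation}\label{eq:condrand}
r\le\|\btheta^*\|_1,\qquad\frac{s\log d}{N}\le c\,\frac\mu\zeta,\qquad
\rho\le\frac1{180\,m^{3/2}\kappa},\qquad L\le\gamma\le\tfrac98L .
\end{equation}
Then, with probability at least $1-Cd^{-c}$, for every solution $\htheta$ with $\|\htheta\|_1=r$ and all $t\ge1$,
\[
\max_i\|\btheta_i^t-\htheta\|^2\le
C\Big(D^2+m^{3/2}\rho\,\frac{\zeta\sigma^2}{\mu L}\,\frac{s\log(md)}{N}\Big)\lambda_0^t
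+C\,\frac\zeta\mu\,\frac{s\log d}{N}\,\|\htheta-\btheta^*\|^2 .
\]
\end{theorem}

\noindent$\bullet$ \textbf{Recovering \cite[Theorem 9]{MSSC}.}
That theorem assumes the first two conditions in~\eqref{eq:condrand} and $\rho<(c_6m^8\kappa^4)^{-1}$. It takes $\gamma$ from~\eqref{eq:source}, with $\ell=8mL$ and $c_m\le\sqrt m$. For $c_6\ge10^8$ this gives $0\le\gamma-L\le256\,m^3\kappa L\sqrt\rho/(1-\rho)^4\le L/8$, so~\eqref{eq:condrand} holds. The contraction factor stated there is at least $\lambda_0$. The prefactor there dominates ours up to a universal constant, since it has $m^2\sqrt\rho$ in place of $m^{3/2}\rho$, and $D^2\le2\|\htheta\|^2+2\|\btheta^*\|^2$ under the zero initialization.

The residual there is written $c_7\frac\zeta L\frac{s\log d}{N}\|\htheta-\btheta^*\|^2$ with $c_7$ unspecified, and ours corresponds to $c_7=C\kappa$. The proof in~\cite{MSSC} gives the same order. It bounds $\Delta_{\rm stat}$ by this expression with a universal constant, and the residual is $\Delta_{\rm stat}/(1-\lambda)$ with $1-\lambda\asymp1/\kappa$. Neither proof makes $c_7$ independent of $\kappa$.

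\smallskip
\noindent$\bullet$ \textbf{Communication cost.}
Let $\overline\bW$ be doubly stochastic with $\bar\rho=\|\overline\bW-\bJ\|_2<1$. Then $\bW=\overline\bW^K$ meets the condition on $\rho$ for $K=\lceil\log(180m^{3/2}\kappa)/(1-\bar\rho)\rceil$. This gives the total of $O\big(\frac{\kappa}{1-\bar\rho}\log(m\kappa)\log\frac1\varepsilon\big)$ communication rounds found in~\cite{MSSC}.

\section{Proof of Main Results}\label{sec:proofs}

\subsection{Preliminaries}
Let $S$ be the support of $\btheta^*$, and let $\|\ba\|_1\le\|\bb\|_1$. Then
$\|\ba_{S^c}\|_1\le\|\bb\|_1-\|\ba_S\|_1\le\|(\ba-\bb)_S\|_1+\|\bb_{S^c}\|_1$, and hence
\begin{equation}\label{eq:cone}
\|\ba-\bb\|_1\le2\|(\ba-\bb)_S\|_1+2\|\bb_{S^c}\|_1\le2\sqrt s\,\|\ba-\bb\|+2\|\bb-\btheta^*\|_1 .
\end{equation}
In particular, the choice $(\ba,\bb)=(\htheta,\btheta^*)$ gives
\begin{equation}\label{eq:nu}
\nu\le6\sqrt s\,\|\htheta-\btheta^*\|\qquad\text{if } r\le\|\btheta^*\|_1 .
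\end{equation}

Assume now the hypotheses of Theorem~\ref{thm:det}. Let $\bar k=\mu/\max\{4\tau,160q\tau_\ell\}$, which is at least $16s$ by~\eqref{eq:cond}. Fix any real $k\in[16s,\bar k]$, and put $M=\ell+k\tau_\ell$ and $\delta=2\nu/\sqrt k$. From~\eqref{eq:cond} and $\mu\le L\le M$ we get
\begin{equation}\label{eq:small}
k\tau\le\mu/4,\qquad qM\le\mu/80,\qquad q\le1/80,\qquad\gamma\le2M .
\end{equation}
We work with the following norm and its dual:
\[
|\bu|\triangleq\max\big\{\|\bu\|,\ \|\bu\|_1/\sqrt k\big\},\qquad
|\bz|_*\triangleq\max_{|\bv|\le1}\bz^\top\bv .
\]
Note that $|\bz|_*\le\|\bz\|\le|\bz|$ and $|\bz|_*\le\sqrt k\,\|\bz\|_\infty$.

\begin{lemma}\label{lem:hess}
For all $\bu\in\real^d$ and all $i$,
\[
|\bH_i\bu|_*\le M|\bu|,\qquad|\bH\bu|_*\le M|\bu|,\qquad
|(\gamma\bI-\bH)\bu|_*\le\big(\gamma-\tfrac34\mu\big)|\bu| .
\]
\end{lemma}
\begin{proof}
Let $|\bu|,|\bv|\le1$. Since $\bH_i\succeq0$, Assumption~\ref{as:local} gives
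$\bv^\top\bH_i\bu\le\frac12(\bu^\top\bH_i\bu+\bv^\top\bH_i\bv)\le M$.
This is the first bound, and averaging over $i$ gives the second. The vectors $\ba=(\bu+\bv)/2$ and $\bb=(\bu-\bv)/2$ also lie in the unit ball. By Assumption~\ref{as:global} and $\gamma\ge L\geq\mu$,
\begin{align*}
\bv^\top(\gamma\bI-\bH)\bu&=\ba^\top(\gamma\bI-\bH)\ba-\bb^\top(\gamma\bI-\bH)\bb\\
&\le(\gamma-\mu)\|\ba\|^2+\tau_\mu\|\ba\|_1^2+\tau_g\|\bb\|_1^2
\le\gamma-\mu+k\tau\le\gamma-\tfrac34\mu.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:proj}
Let $\btheta$ be feasible and $\bv=\btheta-\htheta$.
\begin{itemize}
\item[\bf(i)] Either $|\bv|=\|\bv\|$ or $|\bv|\le\delta$.
\item[\bf(ii)] If $\btheta=\Pi\big(\htheta-\gamma^{-1}\nabla\cL(\htheta)+\bz\big)$, then $|\bv|\le\max\{|\bz|_*,\delta\}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Since $\|\btheta\|_1\le r=\|\htheta\|_1$, \eqref{eq:cone} gives $\|\bv\|_1\le2\sqrt s\,|\bv|+\nu$. If $|\bv|\ne\|\bv\|$, then $k\ge16s$ yields $|\bv|=\|\bv\|_1/\sqrt k\le\frac12|\bv|+\frac12\delta$.

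(ii) The optimality conditions of the projection and of $\htheta$ give, in this order,
\[
\|\bv\|^2\le\big(\bz-\gamma^{-1}\nabla\cL(\htheta)\big)^\top\bv\le\bz^\top\bv .
\]
The right side is at most $|\bz|_*|\bv|$. Now apply (i).
\end{proof}

\subsection{Analysis of the error dynamics}
Center the variables at the solution:
\begin{equation}\label{eq:vars}
\bv_i^t=\btheta_i^{t-\frac12}-\htheta,\qquad
\bu_i^t=\btheta_i^t-\htheta,\qquad
\bh_i^t=\bg_i^t-\nabla\cL(\htheta),\qquad
\be_i^{t+1}=\bh_i^t-\bH_i\bu_i^t .
\end{equation}
The first line of~\eqref{eq:DGT} becomes
\begin{equation}\label{eq:dyn}
\bu_i^t=\sum_jw_{ij}\bv_j^t,\qquad\bh_i^t=\sum_jw_{ij}\big(\be_j^t+\bH_j\bu_j^t\big).
\end{equation}
The initialization gives $\be_i^1=\nabla\cL_i(\htheta)-\nabla\cL(\htheta)$, and averaging~\eqref{eq:dyn} over $i$ gives $\bar\be^{t+1}=\bar\be^t$. Thus $\bar\be^t=\mathbf0$ for all $t\ge1$. Define
\[
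x_t=\max_i|\bv_i^t|,\qquad p_t=\max_i|\be_i^t|_*,\qquad V_t=\max\{x_t,\ 8q\,p_t/\mu\}.
\]

\begin{proposition}\label{prop:step}
For all $t\ge1$, $\ V_{t+1}\le\max\{\lambda_0V_t,\ \delta\}$.
\end{proposition}
\begin{proof}
We omit the index $t$, and use Lemma~\ref{lem:hess} and~\eqref{eq:small} throughout.

\smallskip\noindent\textbf{1) Consensus.}
We have $|\bar\bv|\le x$ and $\bu_i-\bar\bv=\sum_j(w_{ij}-\frac1m)\bv_j$. Since $\sum_j|w_{ij}-\frac1m|\le q$,
\begin{equation}\label{eq:cons}
|\bu_i-\bar\bv|\le qx,\qquad|\bu_i|\le(1+q)x\le2x .
\end{equation}

\noindent\textbf{2) Tracking.}
Because $\bar\be=\mathbf0$,
\[
\bh_i-\bH\bar\bv=\sum_j\big(w_{ij}-\tfrac1m\big)(\be_j+\bH_j\bu_j)+\frac1m\sum_j\bH_j(\bu_j-\bar\bv).
\]
Therefore
\begin{equation}\label{eq:track}
|\bh_i-\bH\bar\bv|_*\le q(p+2Mx)+qMx=qp+3qMx .
\end{equation}
Writing $\be_i^{t+1}=(\bh_i-\bH\bar\bv)+\bH\bar\bv-\bH_i\bu_i$, we get $p_{t+1}\le qp+4Mx$. Hence
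\[
8q\,p_{t+1}/\mu\le(q+32qM/\mu)\,V\le\tfrac12V\le\lambda_0V .
\]

\noindent\textbf{3) Descent.}
Lemma~\ref{lem:proj}(ii) applies to $\btheta_i^{t+\frac12}$ with $\bz=\bu_i-\gamma^{-1}\bh_i$. Here
\[
\gamma\bz=(\gamma\bI-\bH)\bar\bv+\gamma(\bu_i-\bar\bv)-(\bh_i-\bH\bar\bv).
\]
By~\eqref{eq:cons} and~\eqref{eq:track},
\[
\gamma|\bz|_*\le\big(\gamma-\tfrac34\mu+5qM\big)x+qp
\le\big(\gamma-\tfrac34\mu+\tfrac1{16}\mu+\tfrac18\mu\big)V=\big(\gamma-\tfrac9{16}\mu\big)V .
\]
As $\gamma\le\frac98L$, this gives $|\bz|_*\le\lambda_0V$, and so $x_{t+1}\le\max\{\lambda_0V,\delta\}$.
\end{proof}

\subsection{Linear convergence under RSC/RSM (Proof of Theorem~\ref{thm:det})}
By Lemma~\ref{lem:proj}(i), $x_1\le\max\{D,\delta\}$. By the definition of $\nu$, also $|\htheta-\btheta^*|\le\max\{D,\delta\}$. Since
$\be_i^1=(\bH_i-\bH)(\htheta-\btheta^*)+\nabla\cL_i(\btheta^*)-\nabla\cL(\btheta^*)$, we have
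\[
\frac{8q}{\mu}\,p_1\le\frac{8q}{\mu}\Big(2M\max\{D,\delta\}+\sqrt k\,c_g\Big)\le\tfrac15\max\{D,\delta\}+\tfrac45\beta\sqrt k .
\]
Thus $V_1\le\max\{D,\beta\sqrt k,\delta\}$. Fix $t\geq1$ and put $\omega=\lambda_0^{t-1}$. Proposition~\ref{prop:step}, \eqref{eq:cons} and $(1+q)^2\le2$ give
\[
\max_i\|\btheta_i^t-\htheta\|^2\le2V_t^2\le2\max\big\{\omega^2D^2,\ \omega^2\beta^2k,\ 4\nu^2/k\big\}.
\]
The left side does not depend on $k$. The last two entries of the maximum balance at $k_0=2\nu/(\omega\beta)$, with $k_0=\infty$ if $\beta=0$. Choose $k$ to be the point of $[16s,\bar k]$ nearest to $k_0$. The larger of these two entries is then $16s\omega^2\beta^2$, $2\omega\beta\nu$ or $4\nu^2/\bar k$, according as $k_0$ lies below, in or above the interval. Since $\omega\le1$,
\[
\max_i\|\btheta_i^t-\htheta\|^2\le2\omega\big(D^2+16s\beta^2+2\beta\nu\big)+8\nu^2/\bar k .
\]
Finally, $\omega\le2\lambda_0^t$ and $8/\bar k\le32(\tau+40q\tau_\ell)/\mu$. This proves~\eqref{eq:main}.\hfill$\square$

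\begin{proof}[Proof of Corollary~\ref{cor:source}]
Since $2C_2^2\ge512$, the last condition in~\eqref{eq:source} implies
\[
160\,c_m^2\sqrt\rho\;\ell\,(\ell+16s\tau_\ell)\le\mu^2 .
\]
This gives $\sqrt\rho\le1/(160\kappa)$, the second condition in~\eqref{eq:cond}, and $0\le\gamma-L\le\mu/(40(1-\rho)^4)\le L/8$. Also $\mu>36C_1s\tau\ge64s\tau$, so Theorem~\ref{thm:det} applies.

The numerator of $\lambda$ is at least $\lambda_0$. Its denominator is at most $1$, and exceeds the numerator because $C_1s(\tau+2\tau_g)<\mu/2$. Hence $\lambda_0\le\lambda<1$, and
\[
\frac{\Delta_{\rm stat}}{1-\lambda}\ge2\kappa\Delta_{\rm stat}\ge\frac{2C_1\tau+5C_2^2q\tau_\ell}{\mu}\,\nu^2\ge\frac{32(\tau+40q\tau_\ell)}{\mu}\,\nu^2 .
\]
Under the zero initialization, $D^2\le2\|\htheta\|^2+2\|\btheta^*\|^2$. The bound on $\sqrt\rho$ gives $\beta\le c_m\sqrt\rho\,c_g/(16L)$. Substituting both into $B_0$ yields $B_0\le B$.
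\end{proof}

\subsection{Linear convergence under random designs (Proof of Theorem~\ref{thm:rand})}
We use the restricted eigenvalue bound of Raskutti, Wainwright and Yu~\cite{RWY}, in the two-sided form given in~\cite{ANW}. It concerns only the pooled design.

\begin{proposition}[\cite{ANW,RWY}]\label{prop:RE}
There are universal constants $c_0,c_1,c_2>0$ such that, under Assumption~\ref{as:rand}, with probability at least $1-c_2e^{-c_0N}$, all $\bu\in\real^d$ satisfy
\[
\tfrac12\bu^\top\Sigma\bu-c_1\zeta\frac{\log d}{N}\|\bu\|_1^2\ \le\ \bu^\top\bH\bu\ \le\ 2\bu^\top\Sigma\bu+c_1\zeta\frac{\log d}{N}\|\bu\|_1^2 .
\]
\end{proposition}

Fix designs for which this holds. Then Assumption~\ref{as:global} holds with $\tau_\mu=\tau_g=c_1\zeta\log d/N$. Since $\bH_i\preceq m\bH$, Assumption~\ref{as:local} holds with $\ell=mL$ and $\tau_\ell=m\tau_g$.

Take $c_m=\sqrt m$ and $c\le\min\{1,c_0,1/(128c_1)\}$. By~\eqref{eq:condrand}, $s\tau_g\le\mu/128$ and $qm\le1/(180\kappa)$. Thus $64s\tau\le\mu$ and $160q(\ell+16s\tau_\ell)\le180\,qmL\le\mu$, so Theorem~\ref{thm:det} applies. Moreover $\tau+40q\tau_\ell\le3\tau_g$, so by~\eqref{eq:nu} the residual in~\eqref{eq:main} has the claimed form. Inequality~\eqref{eq:nu} also gives $2\beta\nu\le12\sqrt s\,\beta D$, and hence $B_0\le28D^2+88s\beta^2$.

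It remains to bound $\beta$. The diagonal entries of $\bH$ are at most $2\zeta+\tau_g\le3\zeta$, so every column of every $\bX_i$ has squared norm at most $3\zeta N$. Given the designs, each coordinate of $\nabla\cL_i(\btheta^*)=-\bX_i^\top\bn_i/n$ is therefore sub-Gaussian with variance proxy $\eta^2=3\zeta\sigma^2m^2/N$. Its absolute value exceeds $2\eta\sqrt{\log(md)}$ with probability at most $2(md)^{-2}$. A union bound over the $md$ coordinates shows that $c_g\le4\eta\sqrt{\log(md)}$ with probability at least $1-2/d$. In that case
\[
\beta^2\le4800\,m^3\rho^2\,\frac{\zeta\sigma^2}{\mu^2}\,\frac{\log(md)}{N}\le27\,m^{3/2}\rho\,\frac{\zeta\sigma^2}{\mu L}\,\frac{\log(md)}{N}.
\]
Finally, \eqref{eq:condrand} and $\mu\le\zeta$ give $N\ge\log d$. The total failure probability is thus at most $c_2d^{-c_0}+2/d\le Cd^{-c}$.\hfill$\square$

\section{Conclusion}\label{sec:concl}
In a norm adapted to approximate sparsity, gradient tracking for the LASSO can be analyzed one iteration at a time, as in the strongly convex case. This proves the theorem of~\cite{MSSC} for every agent and under a weaker connectivity condition. The experiments in~\cite{MSSC} suggest that $\rho$ of order $m^{-1/2}$ suffices on Erd\H{o}s--R\'enyi graphs. We leave open whether the exponent $3/2$ in Theorem~\ref{thm:rand} can be lowered that far.

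\end{document}
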